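# Web Caching with One Cache per Site

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the purchase of web caches in a metric network where each site has room for only one. Sites have arbitrary prices and memory sizes, pages have unit size and may be replicated, and user demands are known. When a cache can serve any number of users, we give a deterministic 2000-approximation to price plus weighted latency that exceeds no memory. This problem contains both hard-capacitated facility location and data placement without storage costs. When users are unweighted and the caches have a common memory size and a common bound of $U$ users, we give a constant approximation that respects memory and puts at most $38U$ users on a cache. Respecting both limits is NP-hard. Finally, suppose there are $n$ users and no user bound, and each page has its own maximum latency, which may be exceeded by a fixed factor $\alpha\ge3$. Then the best approximation ratio for the price is $\Theta(\log n)$, unless P = NP.

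## 1 Introduction

A provider who builds a caching network must decide where to install machines and what to store on them. Meyerson, Munagala and Plotkin [17] modeled these decisions for users with known access statistics. In their PAGE-PLACEMENT problem the caches are already installed. In their CACHE-PLACEMENT problem caches are bought at a common price. They observe that the second problem is the easier one, because a location that overflows can be given more machines.

We ask whether a constant approximation survives when machines cannot be stacked. Each site offers one cache at its own price, and we either buy it or do without.

This resembles facility location with hard capacities, but there is an important difference. In facility location, a client's share of the capacity is also its weight in the objective, so one unit of demand can be exchanged for another along an alternating path. In a cache, a copy of a page fills one slot whether it serves one user or a million. An exchange that is cheap for one copy can be very expensive for another. Moreover, the number of copies of each page is itself a decision.

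First, we consider SITE-SELECTION, in which memory is the only limit on a cache. Prices, memory sizes and user weights are arbitrary. Given any attainable pair of price and latency, we find a solution within a factor 120 of the price and 2000 of the latency, with no memory exceeded (Theorem 1). The main step is to choose the caches so that they can accommodate every light and heavy copy at once, each at a constant multiple of its own fractional cost.

Second, we restore the bound on users per cache. Here we assume, as in [17], identical caches and unweighted users, but we keep arbitrary prices. We obtain a constant approximation with exact memory and at most 38 times the permitted number of users (Theorem 2).

Third, we consider MAXIMUM-LATENCY, where each page has a latency bound and caches have no user bound. With stacking and a common price, [17] states a constant approximation to the price when the bounds are relaxed by a factor 9. In our model the price is as hard to approximate as set cover, under every constant relaxation (Theorem 3). We match this lower bound up to a constant. We also show that a constant ratio returns if the relaxed bounds need only hold in expectation (Theorem 4).

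Finally, we treat demands that vary over time, and bounds on update latency. All our algorithms run in polynomial time. We have not optimized the constants.

### 1.1 Previous Work

When all prices are zero, SITE-SELECTION is the data placement problem without storage costs. Baev, Rajaraman and Swamy [2] gave a 10-approximation for data placement. The ratio was lowered to 8 [21], to 7.081 without storage costs [15], and recently to $1+2e$ [7]. For PAGE-PLACEMENT, Guha and Munagala [11] reduced the logarithmic violations of [17] to constant violations of both capacities. All these results take the caches as given. With zero prices, Theorem 2 removes the memory violation of [11] for identical caches.

When every user has unit weight and a private page, SITE-SELECTION is facility location with hard capacities. Constant approximations are known by local search [18, 3] and by linear programming [1]. Shmoys, Swamy and Levi [19] charge for installing services at open facilities, but do not limit their number. Friggstad and Wu [8] impose a matroid on the clients of a facility, and a limit on distinct pages is not a matroid constraint. We know of no earlier constant approximation that both buys caches, one per site, and replicates pages within hard memory limits.

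We borrow several ideas. The strategy of rounding or cutting, the flow with doubled capacities and the residual system in Lemma 5 are adapted from An, Singh and Svensson [1]. Lemma 2 is the primal-dual method of [12] with the ordered pruning of [19]. The nested optimal matchings in Lemma 6 come from online matching [13, 14]. We also use filtering [16], the greedy pairing of [5], a degree reduction as in [4], and the slot rounding of [20].

### 1.2 Organization of the Paper

Section 2 treats SITE-SELECTION, Section 3 adds user bounds, and Section 4 treats MAXIMUM-LATENCY. Extensions and open problems follow. Appendix A contains three standard arguments used in Section 2.

## 2 The SITE-SELECTION Problem

We are given a set $C$ of sites and $n$ users in a metric $d$. Distinct objects may be at distance zero. Site $c$ has a price $x_c\ge0$ and a memory $m_c\ge1$. User $u$ has a weight $W(u)\ge0$ and requests page $p_u$. All data are integers.

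A solution buys a set $S\subseteq C$, stores at most $m_c$ pages at each $c\in S$, and assigns each user to a site that stores its page. Its *price* is $\sum_{c\in S}x_c$. Its *latency* is the weighted sum of the distances from users to their sites. We assume that a solution exists, and we minimize price plus latency.

### 2.1 Algorithm

Let $y_c$ indicate that $c$ is bought, $I_c(p)$ that it stores page $p$, and $G_c(u)$ that it serves user $u$. The solutions are the 0/1 points of the following system.

$$
\begin{array}{rcll}
0\le G_c(u)&\le& I_c(p_u)\le y_c\le 1 &\forall u,c\\
\sum_c G_c(u)&=&1&\forall u\\
\sum_p I_c(p)&\le& m_c\,y_c&\forall c
\end{array}
$$

We write $D_u=\sum_cG_c(u)d(u,c)$ and $x\cdot y=\sum_cx_cy_c$.

The relaxation has an unbounded gap. Put $k+1$ users with distinct pages at one point, together with two sites of memory $k$ and prices 0 and 1. The fractional price is $1/k$, while the integer price is 1.

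We therefore design a procedure that takes any fractional solution and either rounds it or returns a *cut*. A cut is a linear inequality that holds for all integer solutions and fails at the given point. The procedure has three steps.

1. Buy a set $S$ of sites, looking only at $y$ and the site data.
2. Reserve memory in $S$ fractionally for a collection of tokens, each standing for a copy of a page. This step may return a cut.
3. Round the reservation by a network flow.

The ellipsoid method then finds a point at which no cut is returned.

### 2.2 Analysis

**Buying the caches.** The *mass* of a set $N$ of sites is $y(N)=\sum_{c\in N}y_c$. Call $c$ *large* if $y_c\ge1/100$, and *small* otherwise. Order the small sites by non-increasing memory, and write $s\preceq c$ if $s$ is $c$ or comes before it.

For small $c$, let $N(c,r)$ be the set of small sites $s\preceq c$ with $d(c,s)\le r$. Let $R_c$ be the least $r$ such that $y(N(c,r))\ge1/20$, or $\infty$ if there is none.

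**Lemma 1.** *For any point $v$ and any $r\ge0$, the small sites $c$ with $d(v,c)\le r$ and $R_c>2r$ have mass less than $1/20$.*

*Proof.* If there are any, let $c$ be the last of them in the order. They all lie in $N(c,2r)$, and $R_c>2r$. □

**Lemma 2.** *We can find a set of small sites, called hubs, of price at most $20\,x\cdot y$, such that every small $c$ with $R_c<\infty$ has a hub $h(c)\preceq c$ within distance $3R_c$.*

*Proof.* See Appendix A.1. □

Hubs are close enough, but they may lack memory. We next buy enough further sites to absorb twenty times the fractional memory of the small sites of finite radius.

**Lemma 3.** *We can find a set $S$ containing all large sites, of price at most $120\,x\cdot y$, and a map $\pi$ from the small sites of finite radius to the small sites of $S$, such that*

$$d(c,\pi(c))\le6R_c\qquad\text{and}\qquad\sum_{c:\pi(c)=s}20\,m_cy_c\le m_s\quad\forall s.$$

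*Proof.* Buy the large sites and the hubs. A hub of finite radius is mapped to itself. Divide the other small sites of finite radius into classes. For a hub $h$ and an integer $k\ge0$, class $(h,k)$ contains those with $h(c)=h$ and $2^{-k-1}m_h<m_c\le2^{-k}m_h$.

Sort each class by non-decreasing distance from $h$. Cut it into consecutive blocks, closing a block as soon as its mass reaches $1/100$. Every block has mass below $1/50$, and all but the last have mass at least $1/100$. Buy the cheapest site of every block except the last. Map the first block to $h$, and each later block to the site bought in the preceding block.

The site bought in a block costs at most $100\sum x_cy_c$, summed over that block. A large site $c$ costs at most $100x_cy_c$. Together with the hubs, the price is at most $120\,x\cdot y$.

The site $\pi(c)$ is no farther from $h(c)$ than $c$ is, so $d(c,\pi(c))\le6R_c$. A site $s$ bought in a block receives at most $20\cdot2m_s/50\le m_s$. A hub $h$ receives at most $m_h/5$ from itself, and at most $\sum_{k\ge0}20\cdot2^{-k}m_h/50=4m_h/5$ from first blocks. □

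**Reserving memory.** For nonnegative vectors $\mu,\nu$ indexed by points, let $\tau(\mu,\nu)$ be the least cost of shipping all of the supply $\mu$ into the capacities $\nu$. A unit pays the distance it travels. Call a function $\varphi$ a *potential* if $\varphi\ge0$ and $|\varphi(a)-\varphi(b)|\le d(a,b)$ for all points $a,b$.

**Lemma 4.** *$\tau(\mu,\nu)=\sup_\varphi\varphi\cdot(\mu-\nu)$, taken over all potentials. In particular, $\tau$ depends only on $\mu-\nu$.*

*Proof.* See Appendix A.2. □

A *token* is a point that asks for one slot of memory. A *plan* for a set $J$ of tokens is a pair $(A,y)$ with $A\ge0$, $0\le y\le1$, and

$$\sum_cA_c(v)\le1\quad\forall v,\qquad\sum_vA_c(v)\le m_cy_c\quad\forall c.$$

Put $q_v=1-\sum_cA_c(v)$ and $\ell_v=\sum_cA_c(v)d(v,c)$. A plan is *whole* if $y$ is integral, while $A$ may remain fractional. In the next two lemmas, a cut is a linear inequality that holds for all whole plans and fails for the given plan.

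Let $S$ be the set that Lemma 3 builds from $y$. A *reservation* is a nonnegative array $Y$, supported on $S$, with

$$\sum_cY_c(v)=1-2q_v\quad\forall v,\qquad\sum_vY_c(v)\le m_c\quad\forall c.$$

Token $v$ pays $\mathrm{cost}_v(Y)=\sum_cY_c(v)d(v,c)$.

**Lemma 5.** *Given a plan with all $q_v\le1/2$, we can find either a cut or a reservation with $\sum_v\mathrm{cost}_v(Y)\le100\sum_v\ell_v$.*

*Proof.* Write $\ell=\sum_v\ell_v$. Compute a maximum flow $z$ from tokens to large sites in which $v$ sends at most $1-2q_v$, site $c$ receives at most $m_c$, and $z_{vc}\le2A_c(v)$. Let $J'$ and $K$ be the tokens and sites reachable in the residual graph from the tokens that send less than $1-2q_v$. Then:

- (a) Each token outside $J'$ sends exactly $1-2q_v$, none of it to $K$.
- (b) Each $c\in K$ receives exactly $m_c$.
- (c) $z_{vc}=2A_c(v)$ whenever $v\in J'$ and $c$ is a large site outside $K$.

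For $v\in J'$, put $a_v=1-\sum_{c\in K}z_{vc}$. Let $Z=\sum_{v\in J',\,c\in K}z_{vc}d(v,c)$, so that $Z\le2\ell$.

The *exits* are the sites outside $K$ and the tokens of $J'$. A site exit $c$ has room $\kappa_c=\sum_{v\in J'}A_c(v)$. A token exit $v$ has room $\kappa_v=q_v$. Consider the following system in variables $f_{vi}\ge0$, for $v\in J'$ and exits $i$.

$$
\begin{array}{rclll}
\sum_if_{vi}&=&a_v&\forall v\in J'&\quad(1)\\
\sum_vf_{vi}&\le&\kappa_i&\forall i&\quad(2)\\
f_{vc}&\le&a_vy_c&\forall v\in J',\ c\text{ small}&\quad(3)\\
\sum_{v,i}f_{vi}\,d(v,i)&\le&Z+\sum_{v\in J'}\ell_v&&\quad(4)
\end{array}
$$

Freeze $z,a,Z,J',K$ and the set of small sites. The right-hand sides are then affine functions of $(A,y)$.

*The system is feasible for every whole plan.* Take such a plan, with its own values of $q,\ell_v,\kappa$, and take any potential $\varphi$. By (a) and (b),

$$\sum_{v\in J'}a_v\varphi(v)\le\sum_{v\in J'}\varphi(v)-\sum_{c\in K}m_c\varphi(c)+Z.$$

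The plan puts at most $m_c$ on each $c\in K$, so

$$\sum_{v\in J'}\varphi(v)\le\sum_i\kappa_i\varphi(i)+\sum_{c\in K}m_c\varphi(c)+\sum_{v\in J'}\ell_v.$$

Adding these and applying Lemma 4 gives a solution of (1), (2) and (4). It also satisfies (3). If $y_c=0$, then $\kappa_c=0$. If $y_c=1$, then (3) follows from (1).

Consequently, if the system is infeasible for the given plan, its Farkas multipliers yield a cut. Otherwise let $f$ solve it, and put $F_v=\sum_if_{vi}d(v,i)$. By (4), $\sum_vF_v\le3\ell$.

*Constructing a shipment.* We ship $1-2q_v$ from each token outside $J'$, and a full unit from each token in $J'$. The capacities are $m_c$ at each $c\in S$ and $2q_v$ at each $v\in J'$. Tokens outside $J'$ follow $z$. Tokens in $J'$ keep their flow into $K$ and discard the rest of $z$. So far the cost is at most $2\ell$. It remains to ship each $a_v>0$, and there are two cases.

Suppose $f$ sends at least $a_v/2$ from $v$ to large sites and token exits. Scale that part by a factor of at most 2, so that it totals $a_v$. This costs at most $2F_v$. Over all such tokens, a token exit $v'$ receives at most $2q_{v'}$. A large site $c\notin K$ receives at most $2\kappa_c$, which by (c) is exactly the flow we discarded there. Its memory is therefore respected.

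Otherwise $f$ sends more than $a_v/2$ from $v$ to small sites. Let $r=2.5F_v/a_v$. By Markov's inequality, at most $0.4a_v$ travels farther than $r$. So at least $a_v/10$ reaches small sites within distance $r$. By (3) and Lemma 1, less than $a_v/20$ of this reaches sites with $R_c>2r$. Take the rest, scale it by a factor of at most 20 so that it totals $a_v$, and redirect it from each $c$ to $\pi(c)$. It travels at most $r+6\cdot2r=13r$, and so costs at most $32.5F_v$. Over all such tokens, a small site $s\in S$ receives at most

$$\sum_{c:\pi(c)=s}20\kappa_c\le\sum_{c:\pi(c)=s}20m_cy_c\le m_s.$$

The whole shipment costs at most $2\ell+32.5\cdot3\ell\le100\ell$. Now subtract $2q_v$ from both the supply and the capacity at each $v\in J'$. By Lemma 4, the optimal shipping cost is unchanged. The new shipments are exactly the reservations, and a minimum cost flow finds the cheapest one. □

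Lemma 5 lets tokens pay for one another, which is not acceptable when they stand for copies of very different popularity. We now remove this defect. The argument uses the fact that the same set $S$ serves every subset of the tokens.

**Lemma 6.** *Given a plan with all $q_v\le1/2$, we can find either a cut or a reservation with $\mathrm{cost}_v(Y)\le372\,\ell_v$ for every token $v$.*

*Proof.* Apply Lemma 5. If it returns no cut, reservations exist, and we search for the desired one by linear programming. If there is none, duality supplies weights $w_v\ge0$ such that every reservation satisfies

$$\sum_vw_v\,\mathrm{cost}_v(Y)>372\sum_vw_v\ell_v.\qquad(5)$$

For $\theta>0$, let $J_\theta=\{v:w_v\ge\theta\}$. At most $|J|$ distinct nonempty sets arise. Apply Lemma 5 to the plan restricted to each of them. A cut for a restriction is also a cut for the full plan. We show that some restriction must return one.

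Suppose not. Let $t(\theta)$ be the cost of the cheapest reservation for $J_\theta$. Then $t(\theta)\le100\sum_{v\in J_\theta}\ell_v$, so

$$\int_0^\infty t(\theta)\,d\theta\le100\sum_vw_v\ell_v.$$

Construct these cheapest reservations by adding tokens in order of non-increasing weight and augmenting along shortest paths. An augmentation never lowers the load of a site. Let $b_\theta$ be the supply vector of $J_\theta$, and let $\nu_\theta$ be its load vector. For $\theta<\theta'$, we thus have $\nu_\theta\ge\nu_{\theta'}$.

The vectors $b_{\theta'}$ and $\nu_{\theta'}$ have equal totals, so shipments between them can be reversed. Lemma 4 now gives

$$\tau(b_\theta-b_{\theta'},\ \nu_\theta-\nu_{\theta'})\le\tau(b_\theta,\nu_\theta)+\tau(\nu_{\theta'},b_{\theta'})=t(\theta)+t(\theta').$$

Choose $\sigma$ uniformly in $[0,1)$, and put $\theta_k=e^{k+\sigma}$ for $k\in\mathbb Z$. Ship each layer $J_{\theta_k}\setminus J_{\theta_{k+1}}$ into $\nu_{\theta_k}-\nu_{\theta_{k+1}}$ at least cost. Ship the tokens of weight zero into the remaining memory, which suffices because reservations exist. The result is a reservation of weighted cost at most

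$$\sum_k\theta_{k+1}\bigl(t(\theta_k)+t(\theta_{k+1})\bigr)=(e+1)\sum_k\theta_k\,t(\theta_k).$$

Its expectation over $\sigma$ is $(e+1)\int_0^\infty t(\theta)\,d\theta\le372\sum_vw_v\ell_v$. This contradicts (5). □

**Placing the pages.** We return to the fractional solution $(y,I,G)$. For each page, scan its users by non-decreasing $D_u$. If an earlier *representative* $v$ lies within $800D_u$ of $u$, set $\mathrm{rep}(u)=v$. Otherwise make $u$ a representative, with $\mathrm{rep}(u)=u$. Always $D_{\mathrm{rep}(u)}\le D_u$.

Let $\rho_v$ be the distance from a representative $v$ to the nearest other representative of its page, or $\infty$ if there is none. Then $\rho_v>800D_v$. The balls $B_v=\{c:d(v,c)<\rho_v/2\}$ belonging to one page are disjoint.

Make each representative a token. Put $A_c(v)=G_c(v)$ for $c\in B_v$, and $A_c(v)=0$ elsewhere. The tokens of page $p$ use at most $I_c(p)$ at site $c$, so $(A,y)$ is a plan. With the representatives and balls frozen, this linear map sends every integer solution to a whole plan. Hence a cut from Lemma 6 is a cut for our program.

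We have $\ell_v\le D_v$ and $q_v\le2D_v/\rho_v\le1/2$, so Lemma 6 applies. Suppose it returns a reservation. Delete its entries with $d(v,c)>\rho_v$, and call the result $\bar Y$. For finite $\rho_v$,

$$\mathrm{cost}_v(\bar Y)+\rho_v\Bigl(1-\sum_c\bar Y_c(v)\Bigr)\le372D_v+2q_v\rho_v\le400D_v.$$

In particular, $\sum_c\bar Y_c(v)\ge1/2$. For $\rho_v=\infty$, we have $q_v=0$ and $\sum_c\bar Y_c(v)=1$. Define the affine function

$$\Phi_v(Y)=\mathrm{cost}_v(Y)+3\rho_v\Bigl(1-\sum_cY_c(v)\Bigr),$$

omitting the second term when $\rho_v=\infty$. Then $\Phi_v(\bar Y)\le1200D_v$.

For each page, repeatedly pair the two closest unpaired representatives, until at most one remains. Let $Q$ be the polytope of arrays $Y\ge0$ satisfying these conditions:

- $Y_c(v)=0$ unless $c\in S$ and $d(v,c)\le\rho_v$.
- Each token has total at most 1, with equality if $\rho_v=\infty$.
- Each pair has total at least 1.
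- Each site $c$ has total at most $m_c$.

We have $\bar Y\in Q$. The pairs are disjoint, so $Q$ is a network flow polytope with integer bounds, and its vertices are integral. An integral point assigns some tokens to sites. We store the page of each assigned token at its site, which respects every memory.

**Lemma 7.** *Let $v\ne v'$ be representatives of one page. There is a pair containing $v$ or $v'$ such that, at every integral point of $Q$, one of its members is assigned to a site within $3d(v,v')$ of $v$.*

*Proof.* Take the first pair $\{a,b\}$ formed that contains $v$ or $v'$. Both $v$ and $v'$ were available at that time, so $d(a,b)\le d(v,v')$. Thus $a$ and $b$ lie within $2d(v,v')$ of $v$. One of them is assigned, and it travels at most $\max(\rho_a,\rho_b)\le d(a,b)$. □

**Lemma 8.** *Given a fractional solution, we can find either a cut, or a set $S$ of price at most $120\,x\cdot y$ together with a distribution of polynomial support over placements on $S$. Every placement respects memory, and the expected distance from each user $u$ to its page is at most $2000D_u$.*

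*Proof.* At an integral point $Y$ of $Q$, each representative $v$ has a copy within $\Phi_v(Y)$. This is immediate if $v$ is assigned. Otherwise apply Lemma 7, with $v'$ the nearest other representative of its page.

Decompose the flow $\bar Y$ into a convex combination of integral points of $Q$. Since each $\Phi_v$ is affine, the expected distance for user $u$ is at most

$$800D_u+\Phi_{\mathrm{rep}(u)}(\bar Y)\le2000D_u.\qquad\square$$

**Lemma 9.** *Add any rational linear budget constraints to the program. If an integer solution meets them, we can find in polynomial time a fractional solution that meets them and at which Lemma 8 returns no cut.*

*Proof.* See Appendix A.3. □

**Theorem 1.** *Given $X$ and $\Lambda$ such that some solution of SITE-SELECTION has price at most $X$ and latency at most $\Lambda$, we can deterministically find a solution of price at most $120X$ and latency at most $2000\Lambda$. There is also a deterministic 2000-approximation to price plus latency.*

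*Proof.* Apply Lemma 9 with the budgets $x\cdot y\le X$ and $\sum_uW(u)D_u\le\Lambda$. Return the best placement in the support of the distribution.

For the second claim, use the single budget $x\cdot y+\sum_uW(u)D_u\le B$. Every integer $B\ge OPT$ leads to success, and every success has cost at most $2000B$. Binary search finds a successful $B\le OPT$. □

## 3 SITE-SELECTION with User Bounds

Now every site has the same memory $m$ and may serve at most $U$ users. Users have unit weight, and prices remain arbitrary. This is CACHE-PLACEMENT with site prices and at most one cache per site. With zero prices it is PAGE-PLACEMENT.

Some violation is unavoidable, since feasibility is already NP-hard (see also [9]). Given a 3-Partition instance with numbers $a_1,\dots,a_{3k}$ in unary, take $k$ sites with $m=3$ and $U=\sum_ia_i/k$, and give page $i$ exactly $a_i$ users. No page can be replicated, so a feasible solution is a 3-partition.

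Assume that some solution respects both limits and has price at most $X$ and latency at most $\Lambda$.

### 3.1 Algorithm

A *bundle* is a set of users of one page, all served by one copy. We first find a placement with small bundles, and then move bundles between sites to balance the loads.

**Lemma 10.** *We can find a set $S_1$ of price at most $120X$ and a partition of the users into bundles of size at most $36U$. The bundles are placed on $S_1$, at most $m$ per site, with latency $O(\Lambda)$.*

*Proof.* For users $u,v$ of a page $p$, add a variable $T_c(u,v)$ standing for the product $G_c(u)G_c(v)$. Impose the following constraints, where the sums range over the users of $p$:

$$0\le T_c(u,v)\le G_c(u),\qquad\sum_uT_c(u,v)\le U\,G_c(v),$$

$$\sum_u\bigl(G_c(u)-T_c(u,v)\bigr)\le U\bigl(I_c(p)-G_c(v)\bigr).$$

They hold for every solution that respects the user bound. Adding the last two gives the cutting plane $\sum_uG_c(u)\le U\,I_c(p)$ of [17]. We round or cut in this extended program, with the budgets $X$ and $\Lambda$.

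Construct the representatives, their balls and their tokens as before. Put $M_c(u)=G_c(u)-T_c(u,v)$ if $c\in B_v$ for a representative $v$ of $p_u$. Otherwise put $M_c(u)=G_c(u)$. This measures the use that $u$ makes of copies not claimed by representatives. For every page $p$ and site $c$,

$$\sum_{v\text{ representing }p}A_c(v)+\frac1U\sum_{u:p_u=p}M_c(u)\le I_c(p).\qquad(6)$$

*Users who share a representative's copy.* Call $u$ *sharing* if $\sum_cM_c(u)\le3/4$. Attach such a user fractionally to the representatives $v$ of its page, in proportion to $\sum_{c\in B_v}T_c(u,v)$. The scaling factor is at most 4, so each representative receives at most $4U$.

We bound the cost of this attachment. Let $c\in B_v$ and $v_0=\mathrm{rep}(u)$. Then $d(c,v)\le d(c,v_0)$, so $d(u,v)\le2d(u,c)+800D_u$. If $v=v_0$, then $D_v\le D_u$. Otherwise $800D_v<d(v,v_0)\le d(u,v)+800D_u$. In both cases,

$$d(u,v)+D_v=O\bigl(d(u,c)+D_u\bigr).$$

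Since $T_c(u,v)\le G_c(u)$, the average of $d(u,v)+D_v$ over the attachment of $u$ is $O(D_u)$. A minimum cost flow therefore attaches each sharing user to a single representative, at most $4U$ to each, with $\sum_u(d(u,v)+D_v)=O(\Lambda)$.

*The other users.* Divide the non-sharing users with representative $v$ into groups of exactly $2U$. Attach the fewer than $2U$ left over to $v$. Each of these has $d(u,v)+D_v\le801D_u$. Every representative now has at most $6U$ attached users.

For each group $g$, create two tokens at the location of $v$, each with $A_c=\sum_{u\in g}M_c(u)/(2U)$. Each has $q\le1/4$ and $\ell\le801\sum_{u\in g}D_u/(2U)$. By (6), all the tokens together form a plan. With the groups frozen, the map to plans is again linear and sends integer solutions to whole plans.

Apply Lemma 6 to all the tokens, and suppose there is no cut. Each group token has at least $1/2$ reserved. Add the two tokens of each group to $Q$ as a pair, allowing them all sites of $S$, and put $\Phi=\mathrm{cost}$ for these tokens. Give each representative a weight equal to its number of attached users, and give each group token weight $2U$. The weighted sum of the $\Phi$'s at the fractional point is $O(\Lambda)$. Choose an integral point of $Q$ at which it is no larger.

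*Forming the bundles.* Each group becomes a bundle at the site of one of its assigned tokens. The users attached to an assigned representative go to its site. We must spread out the users of the unassigned representatives.

Fix a nearest other representative for each $v$ with $\rho_v<\infty$. For each representative $w$, list those whose nearest representative is $w$, by non-decreasing distance from $w$. Set $\beta(v)=w$ for the first on the list. For each later $v$, let $\beta(v)$ be its predecessor. Then $d(v,\beta(v))\le2\rho_v$, and every representative has at most two preimages under $\beta$.

If $v$ is unassigned, apply Lemma 7 to $v$ and $\beta(v)$. Add the users attached to $v$ to the bundle of the assigned member that the lemma provides. Its site is within $6\rho_v=2\Phi_v$ of $v$.

A pair collects users only from its two members and their at most four preimages. Each bundle therefore has at most $36U$ users. By the triangle inequality, the total latency is $O(\Lambda)$. The argument of Lemma 9 applies unchanged to the extended program and completes the proof. □

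**Lemma 11.** *Suppose bundles of size at most $36U$ are placed on $S_1$, at most $m$ per site, with latency $a$. Suppose also that, ignoring pages, the users are assigned to $S_2$, at most $U$ per site, with latency $b$. Then we can place the bundles on $S_1\cup S_2$, with at most $m$ bundles and $38U$ users per site, and with latency at most $3a+2b$.*

*Proof.* Call a bundle *heavy* if it has more than $U/m$ users, and *light* otherwise. Moving a bundle costs its size times the distance moved.

Move each heavy bundle fractionally, in the proportions in which its users are assigned to $S_2$. This costs at most $a+b$. A site receives at most $U$ users, and hence at most $m$ heavy bundles in total fraction.

We round as in [20]. At each site, sort the fractions by non-increasing bundle size and pour them into at most $m$ consecutive unit slots. This is a fractional matching of heavy bundles to slots, so its support contains an integral matching of no greater cost. The bundle matched to a slot after the first is no larger than the average size in the preceding slot. Each site thus gets at most $m$ heavy bundles and at most $37U$ of their users.

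The moves of the heavy bundles form a directed multigraph on the sites, of total length at most $(a+b)m/U$. Decompose it into cycles and into paths that run from sites with a net loss of bundles to sites with a net gain.

A site that now holds $k>m$ bundles is the end of at least $k-m$ paths. It also holds at least $k-m$ light bundles. Send $k-m$ light bundles backwards along distinct paths. A receiving site gets no more bundles than it lost, so every site now holds at most $m$.

These last moves cost at most $a+b$. Light bundles contribute at most $U$ users to any site. □

**Theorem 2.** *Suppose the caches have common memory $m$ and common user bound $U$, and the users are unweighted. Given $X$ and $\Lambda$ as above, we can find a solution of price at most $240X$ and latency $O(\Lambda)$, with at most $m$ pages and $38U$ users per cache. For feasible instances, this gives a constant approximation to price plus latency with the same capacity guarantees.*

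*Proof.* Obtain $S_1$ from Lemma 10. Obtain $S_2$ from Theorem 1, giving every user a private page and every site memory $U$. Combine them by Lemma 11. For the last claim, set $X=\Lambda=B$ and search for $B$ as before. □

## 4 The MAXIMUM-LATENCY Problem

We return to caches without user bounds. Page $p$ now has a bound $L_p$, and each of its users must have a copy within that distance. Let $X^*$ be the least price of a solution that meets all the bounds, with at most one cache per site. We assume that such a solution exists.

**Theorem 3.** *For every integer $\alpha\ge1$ there is a $\gamma>0$ for which the following task is NP-hard: find a solution of price at most $(\gamma\ln n)X^*$ that serves every user $u$ within $\alpha L_{p_u}$. This holds even with equal memories, prices in $\{0,1\}$, and one user per page.*

*Proof.* Set cover with $N$ elements and polynomially many sets is NP-hard to approximate within a factor $\Omega(\log N)$ [6]. Given such an instance, put $R=\alpha+1$ and $k=\alpha R$. We build a graph in which every site has memory $N$ and every user has a private page.

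- Each set $s$ is a site of price 1.
- Each element $j$ is a vertex, but not a site. It hosts one user with bound $R$.
- For each incidence $j\in s$, there is a path $j,v_1,\dots,v_k,s$. Its first edge is *long*, with length $R$. Its other edges have length 1.
- Each $v_i$ is a site of price 0. It hosts one user with bound 1 and $N-1$ users with bound 0.

Distances are shortest-path distances, and exceed $\alpha R$ between different components. The number of users is polynomial in $N$.

Given a cover, buy its sets and all the free sites. For each element $j$, choose a path to a bought set. Serve the user at $j$ from $v_1$, and serve each bound-1 user on the path from the next site along it. All other users are served where they are. Every bound is met.

Conversely, suppose the bought sets miss an element $j$. Deleting the long edges leaves one *region* for each set, consisting of that set and the free sites on its paths. A user in a region cannot leave it, because $\alpha<R$.

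The user at $j$ can reach only the regions of sets containing $j$. Reaching any other region requires traversing an entire path, whose length is $R+k>\alpha R$. In the reachable regions only free sites are available, and their memory is entirely needed by their own users. So the user at $j$ cannot be served.

Thus $X^*$ is the size of a minimum cover, and every solution that meets the relaxed bounds yields a cover whose size is its price. □

**Theorem 4.** *We can find a solution of price at most $(1+\ln n)X^*$ that serves every user $u$ within $3L_{p_u}$. We can also find a set of caches of price at most $120X^*$, and a distribution over placements on it, under which every user $u$ has expected distance at most $2000L_{p_u}$. No memory is exceeded in either case.*

*Proof.* For each page $p$, choose a maximal set of its users whose pairwise distances exceed $2L_p$. In a solution that meets the bounds, all chosen users need distinct copies.

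Let $g(S)$ be the largest number of chosen users that can be assigned to $S$ within their bounds, at most $m_c$ to each site $c$. This maximum flow function is monotone, submodular, integer-valued and at most $n$. For such a function, Wolsey's greedy algorithm [22] finds a set with $g(S)=g(C)$ whose price is within $1+\ln n$ of the least possible. This set serves every chosen user within its bound, and hence every user within three times its bound.

For the second claim, apply Lemmas 8 and 9 with the budgets $x\cdot y\le X$ and $D_u\le L_{p_u}$ for all $u$. Find $X$ by binary search. □

## 5 Extensions

### 5.1 Temporal Variation

Suppose demands differ between periods. Pages may be reloaded for free, but the caches are bought once. Use separate variables $I,G$ for each period and a common vector $y$. The set $S$ in Lemma 3 depends only on $y$ and the site data, so the remaining steps can run separately in each period. Theorem 1 therefore holds with one price budget and a separate latency budget for each period. The factors remain 120 and 2000.

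### 5.2 Update Latency

Section 5.1 of [17] also requires every copy of page $p$ to lie within a given distance of the page's server. In the instance of Theorem 3, put each server at its page's only user, use $L_p$ as the update bound, and set the user weights to zero. This shows that SITE-SELECTION with update bounds is $\Omega(\log n)$-hard to approximate, even if those bounds are relaxed by any constant.

Exact update bounds are hard even with stacking, contrary to the remark on CACHE-PLACEMENT in that section of [17]. Take an unweighted graph on $n$ vertices, with caches of price $n$ and unlimited capacity. At every vertex put a page with update bound 1, its server and one user. The feasible sets of cache locations are the dominating sets, and the total latency is at most $n$. A constant approximation would therefore give one for dominating set, implying P = NP.

## 6 Open Problems

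Our constants are far from those known for data placement and for facility location separately, and a practical algorithm would be welcome. Lemmas 10 and 11 use identical caches. We do not know whether Theorem 2 holds when memories and user bounds both vary between sites. We also leave open whether the price factor in Theorem 1 can be brought to $1+\varepsilon$ while the latency factor stays constant.

## References

[1] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Comput.*, 2017. arXiv:1407.3263.

[2] I. Baev, R. Rajaraman, and C. Swamy. Approximation algorithms for data placement problems. *SIAM J. Comput.*, 38(4):1411–1429, 2008.

[3] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. *ESA*, 2012.

[4] J. Byrka, K. Fleszar, B. Rybicki, and J. Spoerhase. Bi-factor approximation algorithms for hard capacitated k-median problems. *SODA*, 2015.

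[5] M. Charikar and S. Li. A dependent LP-rounding approach for the k-median problem. *ICALP*, 2012.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[7] S. R. Etesami. An improved (1+2e)-approximation algorithm for metric data placement. arXiv:2611.13224, 2026.

[8] Z. Friggstad and P. Wu. Facility location with customer incompatibilities. arXiv:2611.00604, 2026.

[9] L. Golubchik, S. Khanna, S. Khuller, R. Thurimella, and A. Zhu. Approximation algorithms for data placement on parallel disks. *SODA*, 2000.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] S. Guha and K. Munagala. Improved algorithms for the data placement problem. *SODA*, 2002.

[12] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.

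[13] B. Kalyanasundaram and K. Pruhs. Online weighted matching. *J. Algorithms*, 1993.

[14] S. Khuller, S. Mitchell, and V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. *Theoret. Comput. Sci.*, 1994.

[15] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.

[16] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. *STOC*, 1992.

[17] A. Meyerson, K. Munagala, and S. Plotkin. Web caching using access statistics. Manuscript, May 2000; *SODA*, 2001.

[18] M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. *FOCS*, 2001.

[19] D. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. *SODA*, 2004.

[20] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 1993.

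[21] C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Trans. Algorithms*, 2016.

[22] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

## A Proofs for Section 2

### A.1 Lemma 2

For each small site $c$ of finite radius, write $N_c=N(c,R_c)$ and start a variable $\lambda_c$ at zero. A small site $s$ is *tight* when $\sum_{c:s\in N_c}\lambda_c=x_s$.

Process the sites $c$ by non-decreasing $R_c$. Raise $\lambda_c$ until $N_c$ contains a tight site, and call one such site the *witness* of $c$. If $N_c$ already contains one, $\lambda_c$ stays at zero. Throughout, $\sum_{c:s\in N_c}\lambda_c\le x_s$ for every $s$.

Two tight sites *conflict* if both lie in some $N_c$ with $\lambda_c>0$. Scan the tight sites in the order $\preceq$, and make each a hub unless it conflicts with an earlier hub. Each positive $\lambda_c$ then pays toward at most one hub. The price of the hubs is therefore at most

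$$\sum_c\lambda_c\le20\sum_c\lambda_c\,y(N_c)=20\sum_sy_s\sum_{c:s\in N_c}\lambda_c\le20\,x\cdot y.$$

Let $s$ be the witness of $c$, so that $s\preceq c$ and $d(c,s)\le R_c$. If $s$ is a hub, set $h(c)=s$. Otherwise $s$ conflicts with a hub $h\preceq s$ through some $c'$ with $\lambda_{c'}>0$. Since $s$ was tight at the end of the turn of $c$, the site $c'$ was processed no later than $c$. Hence $R_{c'}\le R_c$, and $d(c,h)\le R_c+2R_{c'}\le3R_c$. Set $h(c)=h$. □

### A.2 Lemma 4

For any shipment and any potential, the cost is at least $\varphi\cdot\mu-\varphi\cdot\nu$.

Conversely, the dual of the shipping program maximizes $\xi\cdot\mu-\eta\cdot\nu$ subject to $\eta\ge0$ and $\xi(a)-\eta(b)\le d(a,b)$. Given a dual solution, put $\varphi(a)=\min_b(\eta(b)+d(a,b))$. This is a potential with $\xi\le\varphi\le\eta$, so $\varphi\cdot(\mu-\nu)$ is at least the dual value. If $\mu$ has a larger total than $\nu$, both sides are infinite. □

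### A.3 Lemma 9

Let $P$ be the convex hull of the integer solutions that meet the budgets. It is a 0/1 polytope, so its facets have polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point of it, or reports that it is empty, in oracle-polynomial time [10, Theorem 6.4.1].

Answer each query with a violated program constraint or budget, if there is one. Otherwise run the rounding procedure. If it returns a cut, use that cut as the answer. If it does not, stop, since the query is the point we want.

Every answer given is a correct separation for $P$, and has size polynomial in the instance and the query. The method therefore halts in polynomial time. When $P$ is nonempty, it either stops as described or outputs a point of $P$. At such a point the procedure cannot return a cut. □
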